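# The Teaching Dimension of Polynomial Perceptrons with Excess Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial kernel perceptron can be taught a target exactly when the real zeros of the target determine it. We ask how many correctly labelled examples are needed to teach the remaining targets approximately. The answer depends on one even integer, the *excess degree* $e$, which measures how far the degree of the kernel exceeds that of the decision boundary. For $e=0$, a fixed number of examples achieves every accuracy. For $e\ge2$ and inputs in $\mathbb R^d$, $d\ge3$, perceptron risk $\epsilon$ costs $\Theta(\epsilon^{-(d-1)/(d+1)})$ examples. For classification error, the case $e=2$ is equivalent to Danzer's problem. Our main result concerns $e\ge4$, where the teaching dimension is $\frac1\epsilon\log\frac1\epsilon$ up to a factor $\log\log\frac1\epsilon$. An optimal teacher then barely improves on random sampling, even for a constant classifier under the uniform distribution. The proof shows that any $n$ points in a square miss a quartic region of area $\Omega\big(\frac{\log n}{n\log\log n}\big)$.

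## 1 Introduction

The teaching dimension counts the examples that a helpful teacher needs in order to lead a learner to a target (Goldman and Kearns, 1995). Liu and Zhu (2016) computed it for regularized linear learners. Kumar, Zhang, Singla and Chen (2021) studied kernel perceptrons. For the homogeneous polynomial kernel of degree $k$ they gave an exact teaching set of size $2\binom{d+k-1}{k}-1$, assuming that the target has enough independent real zeros. They also showed that the assumption is necessary, and that for even $k$ the parameter of the target $\sum_i x_i^k$ cannot be approached by exactly teachable ones.

One can still try to teach such a target to small *risk*. For example, consider the threshold at $1/2$ on $[0,1]$. Two examples close to the threshold suffice for a linear learner. A cubic learner, however, may return $(x-\frac12)(x-u)(x-v)$, where $u<v$ are consecutive teaching inputs, and then it errs on all of $(u,v)$. The teacher now needs about $1/\epsilon$ evenly spaced examples. This still beats random examples, which need an extra factor $\log\frac1\epsilon$ to close every gap.

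Kumar et al. define an approximate teaching dimension but bound it only for the Gaussian kernel. We ask what it is for polynomial targets that violate their assumption, and whether the teacher still saves the logarithm in higher dimension.

The second question turns out to concern $\epsilon$-nets under the *uniform* measure. The bound $O(\frac1\epsilon\log\frac1\epsilon)$ of Haussler and Welzl (1987) is tight for halfspaces in $\mathbb R^4$ (Pach and Tardos, 2013) and for lines in the plane (Hoshen and Samotij, 2026, improving Alon, 2012). Those lower bounds construct a special discrete measure for each $\epsilon$. Under the uniform measure, superlinear bounds are known for stair-convex sets (Bukh, Matoušek and Nivasch, 2011) and quasi-rectangles (Pach and Tardos, 2012). These are the results closest to ours, but their ranges have unbounded complexity and can be bent around the net. For convex sets the question is the Danzer–Rogers problem (Solomon and Weiss, 2016; Adiceam, 2020). In a different setting, Back de Luca and Fountoulakis (2026) show that slight overparametrization makes circuits hard to certify from examples.

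Our results are listed below and summarized in Table 1.

- We define the excess degree $e$ of a target and show that the assumption of Kumar et al. holds exactly when $e=0$ (§3.1).
- For every target with $e\ge2$, we determine the approximate teaching dimension under their perceptron risk up to constants (§3.2).
- For classification error and $e=2$, we show that $O(1/\epsilon)$ examples suffice if and only if Danzer's problem has a positive answer (§3.3).
- For classification error and $e\ge4$, we determine the teaching dimension up to a factor $\log\log\frac1\epsilon$ (§3.4). To our knowledge, this gives the first superlinear lower bound for $\epsilon$-nets under Lebesgue measure for semialgebraic ranges of bounded complexity.

| | $e=0$ | $e=2$ | $e\ge4$ |
|---|---|---|---|
| perceptron risk | $\Theta(1)$ | $\Theta\big(\epsilon^{-\frac{d-1}{d+1}}\big)$ | $\Theta\big(\epsilon^{-\frac{d-1}{d+1}}\big)$ |
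| classification error | $\Theta(1)$ | Danzer's problem | $\Omega\big(\frac{\log(1/\epsilon)}{\epsilon\log\log(1/\epsilon)}\big)$ and $O\big(\frac{\log(1/\epsilon)}{\epsilon}\big)$ |

*Table 1: Approximate teaching dimension of a fixed target as $\epsilon\to0$.*

## 2 Problem Statement

**Basic definitions.** Fix $d\ge3$ and $k\ge1$, and put $m=d-1$. Our hypotheses are homogeneous, so we take the input space to be the unit sphere $\mathcal X\subset\mathbb R^d$, with uniform probability measure $\mu$. The input distribution $\mathcal P$ has a density with respect to $\mu$ that lies between two positive constants. Implied constants may depend on $d$, $k$, $\mathcal P$ and the target. Logarithms are in base 2.

**Kernel perceptron.** The reproducing kernel Hilbert space of $\langle x,x'\rangle^k$ is the space $\mathcal H_k$ of real forms of degree $k$. Its dimension is $r=\binom{d+k-1}{k}$, and we denote its norm by $\|\cdot\|$. Given a training set $\mathcal{TS}$, the learner minimizes
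$$\sum_{(x,y)\in\mathcal{TS}}\max(-yf(x),0)$$
over $f\in\mathcal H_k$. The minimum is zero and the minimizers form a cone. We discard $f=0$ and fix the scale, so the learner may return any element of
$$\mathcal A_{opt}(\mathcal{TS})=\{f\in\mathcal H_k:\ \|f\|=1,\ yf(x)\ge0\text{ for all }(x,y)\in\mathcal{TS}\}.$$

**The teaching problem.** Fix a target $f^*\in\mathcal H_k$ of unit norm. For $x\sim\mathcal P$ and $y=\operatorname{sign}f^*(x)$, put
$$\mathbf{err}(f)=\mathbb E\max(-yf(x),0),\qquad \mathbf{err}_{01}(f)=\Pr[yf(x)<0].$$
The first is the perceptron risk used by Kumar et al., and the second is the classification error. Both vanish at $f^*$. Both are continuous on the unit sphere of $\mathcal H_k$, because a nonzero form vanishes only on a null set.

**Definition 1 (approximate teaching dimension).** A training set is *truthful* if $yf^*(x)>0$ for each of its examples. We write $TD(f^*,\epsilon)$ for the least size of a truthful set $\mathcal{TS}$ such that $\mathbf{err}(f)\le\epsilon$ for all $f\in\mathcal A_{opt}(\mathcal{TS})$. We define $TD_{01}(f^*,\epsilon)$ in the same way from $\mathbf{err}_{01}$.

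Truthfulness prevents the teacher from substituting a different, exactly teachable target. The inputs may otherwise be chosen freely.

**Definition 2 (excess degree).** Factor $f^*$ over $\mathbb R$. Let $g$ be the product of the distinct irreducible factors that take both signs and have odd multiplicity. The quotient $p^*=f^*/g$ does not change sign, and we choose the sign of $g$ so that $p^*\ge0$. The *excess degree* of $f^*$ is the even number $e=\deg p^*$.

Thus $f^*$ and $g$ define the same classifier almost everywhere.

## 3 Approximate Teaching Dimension for Polynomial Perceptron

We begin with a reduction that separates teaching the boundary from controlling the excess. We then treat the two risks in turn. We use three standard facts.

- **(F1)** If an irreducible real polynomial takes both signs, it divides every polynomial that vanishes on its real zeros (Bochnak, Coste and Roy, 1998, Theorem 4.5.1).
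- **(F2)** For every probability measure $\nu$ on $\mathcal X$ and every $\eta\le\frac12$, some set of $O(\frac1\eta\log\frac1\eta)$ points meets every set $\{p<0\}$, $p\in\mathcal H_e$, of $\nu$-measure at least $\eta$. The constant depends only on $d$ and $e$ (Haussler and Welzl, 1987; Blumer et al., 1989).
- **(F3)** For $p\in\mathcal H_e$ and $t\in\mathbb R$, the number of connected components of $\{x\in\mathcal X:p(x)<t\}$ is bounded in terms of $d$ and $e$ (Milnor, 1964).

### 3.1 Teaching the Decision Boundary

**Lemma 1.** *Let $Z=\{z\in\mathcal X: g(z)=0,\ \nabla g(z)\ne0\}$. There is a set $Z_0\subseteq Z$ of at most $r-1$ points such that $g$ divides every $f\in\mathcal H_k$ that vanishes on $Z_0$.*

*Proof.* Choose $Z_0$ so that its evaluation functionals form a basis for the span of those of $Z$. They all annihilate $f^*$, so $|Z_0|\le r-1$.

If $f$ vanishes on $Z_0$, then it vanishes on $Z$, and $f|\nabla g|^2$ vanishes on all real zeros of $g$. Let $u$ be an irreducible factor of $g$. By (F1), $u$ divides $f$ or $|\nabla g|^2$. In the second case every $\partial_ig$ vanishes on the real zeros of $u$, so $u$ divides every $\partial_ig$. This is impossible because $g$ is squarefree. Hence every irreducible factor of $g$ divides $f$. ∎

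For either risk and a finite set $X\subset\mathcal X$, let $\mathcal R(X)$ be the largest risk of a hypothesis $gp$ with $p\in\mathcal H_e$, $\|gp\|=1$ and $p\ge0$ on $X$. Writing $p_-=\max(-p,0)$, we have
$$\mathbf{err}(gp)=\mathbb E\big[|g|\,p_-\big],\qquad\mathbf{err}_{01}(gp)=\mathcal P(p<0).$$

**Lemma 2.** *The following hold for either risk.*

*(a) If a truthful set with inputs $X$ guarantees risk at most $\epsilon$, then $\mathcal R(X)\le\epsilon$.*

*(b) If $\mathcal R(X)<\epsilon$, then some truthful set of size at most $|X|+2(r-1)$ guarantees risk at most $\epsilon$.*

*Proof.* (a) A truthful example has $y=\operatorname{sign}g(x)$. So the learner may return $gp$ whenever $\|gp\|=1$ and $p\ge0$ on $X$.

(b) By compactness and continuity of the risk, $\mathcal R$ is upper semicontinuous in the positions of the points. We may therefore perturb $X$ so that it avoids the zeros of $f^*$. Give its points their true labels.

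At $z\in Z_0$, the vector $\nabla g(z)$ is nonzero, and it is tangent to $\mathcal X$ by Euler's identity. So $f^*$ takes both signs arbitrarily close to $z$. For each $z\in Z_0$, add a truthful positive example and a truthful negative example within distance $1/i$ of $z$. Call the resulting set $\mathcal{TS}_i$.

Suppose that for every $i$ some $f_i\in\mathcal A_{opt}(\mathcal{TS}_i)$ has risk above $\epsilon$. A limit point $f$ of this sequence has unit norm, has risk at least $\epsilon$, and vanishes on $Z_0$. By Lemma 1, $f=gp$. Consistency with the labels on $X$ gives $p\ge0$ on $X$, contradicting $\mathcal R(X)<\epsilon$. ∎

If $p^*$ is positive definite, then (a) also survives the addition of boundary points with arbitrary labels, since $gp$ vanishes at such points. In that case our lower bounds also cover teaching sets of the kind used by Kumar et al.

Their Assumption 3.2.1 states that the feature vectors of the real zeros of $f^*$ span a space of dimension $r-1$.

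**Theorem 1.** *This assumption holds if and only if $e=0$. In that case, $TD(f^*,\epsilon)$ and $TD_{01}(f^*,\epsilon)$ both lie between $r$ and $2r-1$ for all small $\epsilon>0$.*

*Proof.* The assumption says that the only forms in $\mathcal H_k$ vanishing on the real zeros of $f^*$ are its scalar multiples. For $e=0$ this follows from Lemma 1.

If $e>0$, choose $i$ with $\partial_ip^*\not\equiv0$. Since $p^*\ge0$, this derivative vanishes at every real zero of $p^*$. The $d$ linearly independent forms $g\,x_j\,\partial_ip^*$ then vanish on the real zeros of $f^*$, so the assumption fails.

For $e=0$, any one-point set has $\mathcal R(X)=0$, and Lemma 2(b) gives the upper bound. With fewer than $r$ examples, some unit $f$ vanishes at all the inputs, and the learner may return $f$ or $-f$. Their classification errors sum to $1$. Their perceptron risks sum to $\mathbb E|f|$, which is bounded below by compactness. ∎

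**Example.** Let $d=3$, and ignore normalization. The form $x_1^2+x_2^2-x_3^2$ has $e=0$, and $x_1^4+x_2^4+x_3^4$ has $e=4$. The forms $x_3$, $x_3|x|^2$ and $x_3|x|^4$ all define the same halfspace, but they have $e=0,2,4$ and fall in the three different columns of Table 1.

### 3.2 Perceptron Risk

**Theorem 2.** *If $e\ge2$, then $TD(f^*,\epsilon)=\Theta\big(\epsilon^{-(d-1)/(d+1)}\big)$.*

The lower bound hides a negative dip in an empty cap. For the upper bound, the teacher must also rule out long, thin negative regions, which we do with local nets at every scale. The proof is in Appendix B.

**Example.** Take $d=3$, $\mathcal P=\mu$ and $f^*\propto|x|^2$. A grid of $n$ points on evenly spaced circles of latitude can leave a band $|x_3|<\rho$ empty, with $\rho\asymp n^{-1/2}$. The form $p=x_3^2-\rho^2|x|^2$ is then consistent, and $\mathbb E\,p_-=\frac23\rho^3$. Such a grid allows risk of order $n^{-3/2}$, whereas Theorem 2 achieves $n^{-2}$.

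### 3.3 Classification Error: Excess Degree Two

Let $D_m(\epsilon)$ be the least number of points needed to meet every convex subset of $[0,1]^m$ of volume at least $\epsilon$. The Danzer–Rogers problem asks whether $D_m(\epsilon)=O(1/\epsilon)$. This is equivalent to Danzer's question of whether a set of finite density in $\mathbb R^m$ can meet every convex body of volume one (Solomon and Weiss, 2016, Theorem 1.4). As far as we know, it remains open.

**Theorem 3.** *If $e=2$, there is a constant $C$ such that, for all small $\epsilon$,*
$$D_{d-1}(C\epsilon)\le TD_{01}(f^*,\epsilon)\le 2d\,D_{d-1}(\epsilon/C)+2r.$$

The proof is in Appendix C. In particular, deciding whether a halfspace can be taught to a cubic perceptron with $O(1/\epsilon)$ examples is exactly Danzer's problem.

### 3.4 Classification Error: Excess Degree at Least Four

With two more degrees, the learner can err on a region shaped like a hyperbolic cross. Such a region spreads its area over about $\log n$ different aspect ratios, and this yields our main result.

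**Theorem 4.** *If $e\ge4$, there are constants $c,C>0$ such that, for all small $\epsilon$,*
$$\frac c\epsilon\cdot\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\ \le\ TD_{01}(f^*,\epsilon)\ \le\ \frac C\epsilon\log\frac1\epsilon .$$

Independent random examples already achieve the upper bound with high probability (Blumer et al., 1989). The lower bound rests on a statement about the plane.

**Theorem 5.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every $P\subset\mathbb R^2$ with $|P|\le n$, there is a quartic*
$$q(x,y)=\big((x-x_0)^2+\alpha_1^2\big)\big((y-\theta x-y_0)^2+\alpha_2^2\big)-\alpha_3^2$$
*that is positive on $P$, and whose negative set lies in $[-4,4]^2$ and has area at least $c\,\frac{\log n}{n\log\log n}$.*

The proof is in Appendix D. We need a centre and a slope for which about $\log n$ parallelograms are *all* empty. Their expected total number of points is unbounded, so a union bound fails. Instead, we view the digits of the centre as a path in a butterfly network, and route paths around occupied cells using perfect matchings. Routing can fail only where occupied cells are unusually dense, and a random slope makes that rare.

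*Proof of Theorem 4.* The upper bound follows from (F2) with $\eta=\epsilon/2$ and Lemma 2(b).

For the lower bound, let $X$ be the inputs of a teaching set, and put $n=\max(|X|,n_0)$. For $x_d\neq0$, let $\pi(x)=(x_1/x_d,\,x_2/x_d)$. Apply Theorem 5 to $P=\pi(X\cap\{x_d\ne0\})$, and homogenize:
$$p(x)=|x|^{e-4}\,x_d^4\,q(\pi(x))\in\mathcal H_e.$$
At points of $\mathcal X$ with $x_d=0$ we have $p=x_1^2(x_2-\theta x_1)^2\ge0$. Hence $p\ge0$ on all of $X$.

The image of $\mathcal P$ under $\pi$ has a density bounded below on $[-4,4]^2$. Lemma 2(a) therefore gives
$$\epsilon\ge\mathcal P(p<0)\ge \frac{c'\log n}{n\log\log n}.$$
In particular $n\ge c'/\epsilon$. Substituting this into the increasing function $\log n/\log\log n$ proves the claim. ∎

## 4 Conclusion

The excess degree determines how the cost of truthfully teaching a polynomial perceptron grows with the accuracy. For perceptron risk, our bounds are tight for every target. For classification error, two gaps remain. The case $e=2$ is Danzer's problem, which we do not settle. For $e\ge4$, we do not know whether the factor $\log\log\frac1\epsilon$ can be removed. It would also be useful to know how the constants depend on $d$ and $k$.

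## References

- F. Adiceam (2020). Around the Danzer problem and the construction of dense forests. arXiv:2010.06756.
- N. Alon (2012). A non-linear lower bound for planar epsilon-nets. *Discrete Comput. Geom.* 47.
- A. Back de Luca and K. Fountoulakis (2026). Certification from examples is hard for circuits and transformers under minimal overparametrization. arXiv:2605.22964.
- D. Bilyk and N. Feldheim (2017). The two-dimensional small ball inequality and binary nets. *J. Fourier Anal. Appl.* 23.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.
- B. Bukh, J. Matoušek and G. Nivasch (2011). Lower bounds for weak epsilon-nets and stair-convexity. *Israel J. Math.* 182.
- A. Calderón and A. Zygmund (1952). On the existence of certain singular integrals. *Acta Math.* 88.
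- A. Córdoba (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.
- S. Goldman and M. Kearns (1995). On the complexity of teaching. *J. Comput. System Sci.* 50.
- D. Haussler and E. Welzl (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
- I. Hoshen and W. Samotij (2026). Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457.
- A. Kumar, H. Zhang, A. Singla and Y. Chen (2021). The teaching dimension of kernel perceptron. *AISTATS*. arXiv:2010.14043.
- J. Liu and X. Zhu (2016). The teaching dimension of linear learners. *J. Mach. Learn. Res.* 17.
- J. Milnor (1964). On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.* 15.
- J. Pach and G. Tardos (2012). Piercing quasi-rectangles: on a problem of Danzer and Rogers. *J. Combin. Theory Ser. A* 119.
- J. Pach and G. Tardos (2013). Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26.
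- Y. Solomon and B. Weiss (2016). Dense forests and Danzer sets. *Ann. Sci. Éc. Norm. Supér.* 49.

## A List of Appendices

- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3.
- Appendix D proves Theorem 5.

## B Perceptron Risk

Distances and radii in this appendix are geodesic.

**Lower bound.** Fix a small cap on which $|g|$ is bounded below, and let $|X|\le n$ with $n\ge1$. By packing, this cap contains an open cap of radius $\rho\asymp n^{-1/m}$ that misses $X\cup(-X)$. Let $u$ be its centre, and put
$$p(x)=\big(|x|^2\cos^2\rho-\langle u,x\rangle^2\big)|x|^{e-2}.$$
Then $p\ge0$ on $X$ and $\|gp\|=O(1)$. Also $p\le-c\rho^2$ within distance $\rho/2$ of $u$. Hence $\mathcal R(X)=\Omega(\rho^{m+2})$, and Lemma 2(a) gives $TD(f^*,\epsilon)=\Omega(\epsilon^{-m/(m+2)})$.

**Construction.** Let $\rho$ be small, and put $\alpha=1/(4m)$. For each $i\ge0$ with $2^i\rho\le2\pi$, choose $O((2^i\rho)^{-m})$ caps of radius $2^{i+1}\rho$ such that every cap of radius $2^i\rho$ lies in one of them. Apply (F2) to the uniform measure on each chosen cap, with $\eta=2^{-1-i(m-\alpha)}$.

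Let $X$ be the union of all these nets and a $\rho$-dense set of size $O(\rho^{-m})$. Then
$$|X|=O\Big(\rho^{-m}\sum_{i\ge0}(i+1)2^{-i\alpha}\Big)=O(\rho^{-m}).$$
If $p\in\mathcal H_e$ is nonnegative on $X$, then every cap $D$ of radius $R\ge\rho$ satisfies
$$\mu(D\cap\{p<0\})=O\big(\rho^m(R/\rho)^\alpha\big).\tag{1}$$

**Bounding the risk.** Suppose also that $\|gp\|=1$. The second derivative of $p$ along unit-speed great circles is then bounded by a constant $M\ge1$. A minimum point of $p$ on $\mathcal X$ is a critical point within distance $\rho$ of $X$, so $p\ge-M\rho^2$ on $\mathcal X$.

A nonnegative function $\phi$ on $\mathbb R$ with $|\phi''|\le M$ satisfies $(\phi')^2\le2M\phi$. Apply this to $p+M\rho^2$ along great circles. It shows that the spherical gradient of $p$ has length at most $2M\rho$ wherever $p\le0$.

Fix $\lambda\ge1$, and let $V$ be a component of $\{p<-\rho^2/\lambda\}$, of diameter $\Delta$. By the gradient bound, the open cap of radius $\rho'=\rho/(2M\lambda)$ around any point of $V$ lies in $\{p<0\}$.

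Suppose that $\Delta\ge\rho$. Since $V$ is connected, at least $\Delta/(4\rho')$ of these caps can be chosen pairwise disjoint, and they lie in one cap of radius $2\Delta$. By (1),
$$\Delta(\rho/\lambda)^{m-1}=O\big(\rho^m(\Delta/\rho)^\alpha\big).$$
Thus $\Delta=O(\rho\lambda^{2m})$, and this also holds when $\Delta<\rho$.

A second use of (1) gives $\mu(V)=O(\rho^m\sqrt\lambda)$. By (F3), the same bound holds for the whole set $\{p<-\rho^2/\lambda\}$. Therefore
$$\int p_-\,d\mu=\int_0^{M\rho^2}\mu(p<-t)\,dt=O\Big(\rho^m\int_0^{M\rho^2}\max\big(1,\rho/\sqrt t\big)\,dt\Big)=O(\rho^{m+2}).$$
Take $\rho$ to be a small multiple of $\epsilon^{1/(m+2)}$ and apply Lemma 2(b). ∎

## C Excess Degree Two

**Lower bound.** Suppose $\mathcal R(X)\le\epsilon$, and let $\pi(x)=(x_1,\dots,x_m)/x_d$. By John's theorem, a convex subset of $[0,1]^m$ of volume at least $C\epsilon$ contains an open ellipsoid $\{q<0\}$ of volume at least $m^{-m}C\epsilon$, where $q$ is quadratic.

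The form $p=x_d^2\,q(\pi(x))$ is nonnegative on $\{x_d=0\}$. For large $C$ it satisfies $\mathcal P(p<0)>\epsilon$. So $p$ is negative at some point of $X$, and the image of that point lies in the ellipsoid. Hence $D_m(C\epsilon)\le|X|$, and Lemma 2(a) applies.

**Upper bound.** We first show that, for every quadratic form $p$, the set $\{p<0\}$ contains a convex cone of spherical measure $\Omega(\mu(p<0))$. In an orthonormal eigenbasis, write
$$p=p_0-\sum_{i\le j}\lambda_ix_i^2,$$
where $\lambda_i>0$ and $p_0\ge0$ depends only on the remaining variables. The set $\{p<0\}$ is covered by the at most $2d$ convex cones $\{\sqrt{p_0}<\pm\sqrt{d\lambda_i}\,x_i\}$. Take the one of largest measure and stretch its coordinate $x_i$ by $\sqrt d$. This changes its spherical measure by a bounded factor, and the resulting cone $\{\sqrt{p_0}<\pm\sqrt{\lambda_i}\,x_i\}$ lies in $\{p<0\}$.

Now place a rescaled optimal set for $D_m(\epsilon/C)$ on each facet of $[-1,1]^d$. Let $X$ be the radial projection of these points to $\mathcal X$. If $\mathcal P(p<0)\ge\epsilon/2$, the cone above meets some facet in a convex set of volume $\Omega(\epsilon)$. For large $C$, the cone therefore contains a point of $X$. Thus $\mathcal R(X)\le\epsilon/2$, and Lemma 2(b) applies. ∎

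## D Empty Quartic Regions

The notation of this appendix is independent of the rest of the paper. We prove a routing lemma, a concentration lemma for well-spread sets, and a decomposition that reduces arbitrary sets to well-spread ones. We then combine them.

The digit structure in Lemma 3 also underlies the rectangles of Pach and Tardos (2013) and the Riesz products studied by Bilyk and Feldheim (2017). Lemma 4 is a second-moment argument for tubes in the style of Córdoba (1977). Lemma 5 begins with the stopping rule of Calderón and Zygmund (1952).

### D.1 Routing Around Forbidden Events

Let $B$ be a positive multiple of $8$. Let $\Omega$ be the set of pairs $(a,b)$ of strings in $\{0,\dots,B-1\}^L$. For $1\le t\le L$, let $F_t\subseteq\Omega$ depend only on $(a_{\le t},b_{\ge t})$. Put $F_0=F_{L+1}=\emptyset$.

A *block of stage $t$* is a subset of $\Omega$ obtained by fixing $(a_{<t},b_{>t})$. It is *dirty* if more than $1/32$ of it lies in $F_{t-1}\cup F_t\cup F_{t+1}$.

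**Lemma 3.** *Let $\eta_t$ be the fraction of blocks of stage $t$ that are dirty. If $\sum_t\eta_t<1$, then $\bigcup_tF_t\ne\Omega$.*

*Proof.* For $0\le t\le L$, a *node of layer $t$* is a subset obtained by fixing $(a_{\le t},b_{>t})$. A block of stage $t$ is partitioned into $B$ nodes of layer $t-1$, its *inputs*. It is also partitioned into $B$ nodes of layer $t$, its *outputs*.

An input and an output of this block intersect in a *link*, on which $(a_{\le t},b_{\ge t})$ is fixed. Each link is either disjoint from $F_t$ or contained in it. In the second case we call it *forbidden*. A path of links from layer $0$ to layer $L$ determines an element of $\Omega$ that lies in all of them. So it suffices to find a path with no forbidden link.

Call a node of layer $t$ *poor* if more than $1/8$ of it lies in $F_t\cup F_{t+1}$. Call a node *usable* if it is not poor, or if it is an input or output of a dirty block. In a dirty block all inputs and outputs are usable. In any other block, Markov's inequality gives at least $3B/4$ usable inputs and $3B/4$ usable outputs.

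We use a consequence of Hall's theorem: a bipartite graph with $M$ vertices on each side and minimum degree at least $M/2$ has a perfect matching.

For $1\le t<L$, view each node of layer $t$ as an edge between its block of stage $t$ and its block of stage $t+1$. The resulting graph is a disjoint union of copies of $K_{B,B}$, indexed by $(a_{<t},b_{>t+1})$. Its usable edges form a subgraph of minimum degree at least $3B/4$. We can therefore extract $B/4$ disjoint perfect matchings of usable edges, one after another. Select the nodes in these matchings. In layers $0$ and $L$, select any $B/4$ usable nodes per block. Every block now has exactly $B/4$ selected inputs and $B/4$ selected outputs.

Within each block, join a selected input to a selected output if their link is not forbidden, or if either node is poor. A node that is not poor has at most $B/8$ forbidden links in the block. So this graph has minimum degree at least $B/8$, and it has a perfect matching.

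Concatenate these matchings. We obtain a family of paths from layer $0$ to layer $L$, with exactly $B/4$ paths through every block. The fraction of them that pass through a dirty block is at most $\sum_t\eta_t<1$.

Take a path that passes through no dirty block. Its nodes are usable and belong to no dirty block as inputs or outputs, so they are not poor. Its links are therefore not forbidden. ∎

### D.2 Counting Points in a Randomly Sheared Rectangle

Write $S_\theta(x,y)=(x,y+\theta x)$. Let $\chi(\theta)=\max(1-|\theta|,0)$, which is a probability density. All squares are axis-parallel.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $n\ge2$, $K\ge1$ and $\sigma>0$ satisfy $Kn\sigma^2\le1$, and put $\rho=1/(Kn\sigma)$. Let $G\subset\mathbb R^2$ have at most $n$ points. Suppose that every closed square $T$ of side $\ell$ satisfies*
$$|G\cap T|\le32\,(1+\ell/\sigma+Kn\ell^2).\tag{2}$$
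*Let $n^{-2}\le h\le\sigma/\log n$ and $\rho\le w\le4$, and define*
$$X_\theta(z)=\big|G\cap S_\theta\big(z+[-w,w]\times[-h,h]\big)\big|.$$
*Then*
$$\int\chi(\theta)\,\operatorname{area}\{z\in\mathbb R^2:X_\theta(z)>C_1Knwh\}\,d\theta\le\frac{C_1}{nwh}.$$

*Proof.* Note that $h\le\sigma\le\rho$ and $Kn\rho^2=\rho/\sigma\ge1$. Put $\psi=\mathbf 1_{[-h,h]}-\frac h\rho\mathbf 1_{[-\rho,\rho]}$ and
$$Y_\theta(z)=\sum_{\xi\in G}\mathbf 1_{[-w,w]}(\xi_1-z_1)\,\psi(\xi_2-\theta\xi_1-z_2).$$
The difference $X_\theta-Y_\theta$ is $h/\rho$ times the number of points in a sheared rectangle of half-width $w$ and half-height $\rho$. For $|\theta|\le1$, that rectangle is covered by at most $3w/\rho$ squares of side $3\rho$. By (2),
$$0\le X_\theta-Y_\theta=O(Knwh)$$
everywhere. By Chebyshev's inequality, it remains to prove
$$\iint\chi(\theta)\,Y_\theta(z)^2\,dz\,d\theta=O(nwh).\tag{3}$$

Let $\Psi=\psi*\psi$. Then
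$$\int\Psi=0,\qquad\|\Psi\|_1\le16h^2,\qquad|\Psi|\le2h\,\mathbf 1_{[-2h,2h]}+\frac{6h^2}\rho\,\mathbf 1_{[-2\rho,2\rho]}.$$
A pair $\xi,\xi'\in G$ with $\xi-\xi'=(u,v)$ contributes $\max(2w-|u|,0)\,I(u,v)$ to (3), where
$$I(u,v)=\int\chi(\theta)\,\Psi(v-\theta u)\,d\theta.$$
Fix $\xi$, put $\ell=\max(|u|,|v|)$, and sum $|I|$ over the contributing points $\xi'$ in three ranges.

*Range $\ell\le4h$.* Here $|I|\le8h$. By (2) there are $O(1)$ such points, so the sum is $O(h)$.

*Range $4h<\ell\le4\rho$.* If $|v-\theta u|\le2h$ for some $|\theta|\le1$, then $|u|\ge\ell/2$. The set of such $\theta$ thus has length at most $8h/\ell$, and
$$|I|\le16h^2/\ell+6h^2/\rho\le40h^2/\ell.$$
A dyadic range of distances near $\ell$ contains $O(1+\ell/\sigma)$ points, so it contributes $O(h^2/\ell+h^2/\sigma)$.

*Range $\ell>4\rho$.* Now $I=0$ unless $|u|\ge\ell/2$, so only $\ell\le4w$ matters. Since $\int\Psi=0$ and $\chi$ is 1-Lipschitz,
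$$|I|=\frac1{|u|}\left|\int\Psi(t)\Big[\chi\Big(\frac{v-t}u\Big)-\chi\Big(\frac vu\Big)\Big]dt\right|\le\frac{128h^2\rho}{\ell^2}.$$
A dyadic range contains $O(Kn\ell^2)$ points, so it contributes $O(Knh^2\rho)=O(h^2/\sigma)$.

There are $O(\log n)$ dyadic ranges in all. The total is therefore $O(h+h^2\log n/\sigma)=O(h)$. Multiplying by $2w|G|$ gives (3). ∎

### D.3 Removing Clusters

Let $K$ be a large absolute constant, to be fixed in §D.4, and let $n$ be large in terms of $K$. Set
$$s=\lceil2\log\log n\rceil,\qquad B=2^s.$$
Choose an integer $N$ such that $\delta=2^{-N}$ satisfies
$$\frac1{2K^2ns}<\delta\le\frac1{K^2ns}.$$
Finally put
$$L=\Big\lfloor\frac N{10s}\Big\rfloor,\qquad J=Ls,\qquad w_j=2^{-j},\qquad\tau_j=2^j\delta.$$
Then $B\ge\log^2n$, $J=(\frac1{10}+o(1))\log n$ and $w_j\tau_j=\delta$. For $j\le J$ we also have $\tau_j\le w_j$ and $B^3\tau_j\le n^{-0.8}$.

Fix $P$ with $|P|\le n$. Dyadic squares are half-open, and $\ell(T)$ denotes the side of $T$. Call a dyadic square *heavy* if $|P\cap T|>Kn\,\ell(T)^2$. Let $\mathcal Q$ be the family of maximal heavy squares. These are disjoint, they cover $P$, and
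$$\sum_{Q\in\mathcal Q}\ell(Q)^2\le\frac1K,\qquad\frac1{2\sqrt{Kn}}\le\ell(Q)\le\frac12.\tag{4}$$
The lower bound on $\ell(Q)$ holds because the parent of $Q$ contains a point and is not heavy. Call a dyadic square *admissible* if it lies in a member of $\mathcal Q$.

**Lemma 5.** *For $1\le j\le J$ there are a set $G_j\subseteq P$ and a family $\mathcal E_j$ of admissible squares of side at least $\tau_j$ such that:*

1. *every point of $P$ lies in a square of $\mathcal E_j$, or within sup-distance $\tau_j$ of $G_j$;*
2. *$G_j$ satisfies (2) with $\sigma=B^3\tau_j$;*
3. *$\sum_{j=1}^J\sum_{T\in\mathcal E_j}\ell(T)/\tau_j\le6sn$.*

*Proof.* For a dyadic number $\tau\le n^{-0.8}$, consider covers of $P$ by admissible squares of side at least $\tau$. Let a square $T$ cost $\ell(T)/\tau$, and let $\Lambda(\tau)$ be the least total cost. By (4), the dyadic squares of side $\tau$ that meet $P$ are admissible. Hence $0\le\Lambda(\tau)\le n$.

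Fix $j$, and put $\tau=\tau_j$ and $\sigma=B^3\tau_j=\tau_{j+3s}$. Take an optimal cover at scale $\tau$. Its squares are disjoint, and each meets $P$. Call those of side exactly $\tau$ *small*. Call an admissible square $T$ of side at least $\sigma$ *crowded* if it contains at least $2\ell(T)/\sigma$ small squares.

Form $G_j$ by choosing one point of $P$ from each small square that lies in no crowded square. Let $\mathcal E_j$ consist of all the other squares of the cover. Property 1 is immediate.

For property 2, let $T$ be a dyadic square of side at least $\sigma$ that meets $G_j$. If $T$ is admissible, then it is not crowded, so $|G_j\cap T|<2\ell(T)/\sigma$. Otherwise $T$ is not heavy, so $|G_j\cap T|\le Kn\,\ell(T)^2$. Any closed square of side $\ell$ is covered by four dyadic squares whose side lies between $\max(\ell,\sigma)$ and $2\max(\ell,\sigma)$. Since $Kn\sigma^2\le1$, this gives (2).

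For property 3, let $c_j=\sum_{T\in\mathcal E_j}\ell(T)/\tau$, so that $\Lambda(\tau)=|G_j|+c_j$. We convert the cover into one at scale $\sigma$ as follows.

- Replace the small squares that lie in crowded squares by the maximal crowded squares. This at least halves their cost.
- Replace each remaining small square by its ancestor of side $\sigma$. This preserves its cost.
- Keep each square $T$ of side at least $2\tau$, enlarging it to side $\sigma$ if necessary. Its new cost is $\max(1,\ell(T)/\sigma)\le\ell(T)/(2\tau)$.

The new squares are admissible by (4). Thus $\Lambda(\sigma)\le|G_j|+c_j/2$, which means
$$c_j\le2\big(\Lambda(\tau_j)-\Lambda(\tau_{j+3s})\big).$$
The sum over $j$ telescopes to at most $2\cdot3s\cdot n$. ∎

### D.4 Proof of Theorem 5

For $1\le j\le J$, a *cell of level $j$* is a dyadic rectangle in $[0,1)^2$ of width $w_j$ and height $\tau_j$. For a rectangle $C$, let $\lambda C$ be its closed concentric dilate by the factor $\lambda$. Given $\theta\in[-1,1]$, we say that a cell $C$ of level $j$ is

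- *hit* if $S_\theta(7C)$ contains a point of $G_j$;
- *spoiled* if $S_\theta(3C)$ meets some $T\in\mathcal E_j$ with $\ell(T)\le w_j$, or meets $3Q$ for some $Q\in\mathcal Q$ with $\ell(Q)=w_j$.

Call $z\in[0,1)^2$ *free* if none of its $J$ cells is hit or spoiled. Put
$$\Pi_j(z)=z+[-w_j,w_j]\times[-\tau_j,\tau_j].$$

**Step 1: if $z$ is free, then every $S_\theta\Pi_j(z)$ misses $P$.** Suppose that $\xi\in P\cap S_\theta\Pi_j(z)$. Let $Q\in\mathcal Q$ contain $\xi$, and let $C$ be the level-$j$ cell of $z$. Note that $\Pi_j(z)\subseteq3C$.

Assume first that $\ell(Q)\le w_j$. If $\xi$ lies in some $T\in\mathcal E_j$, then $T\subseteq Q$, so $C$ is spoiled. Otherwise some $\xi'\in G_j$ is within sup-distance $\tau_j$ of $\xi$. The points $S_\theta^{-1}\xi$ and $S_\theta^{-1}\xi'$ differ by at most $\tau_j\le w_j$ horizontally and $2\tau_j$ vertically. So $S_\theta^{-1}\xi'\in7C$, and $C$ is hit.

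Assume instead that $\ell(Q)>w_j$. By (4), $\ell(Q)=w_i$ for some $1\le i<j$. The point $S_\theta z$ is within sup-distance $2w_j\le\ell(Q)$ of $\xi$, so it lies in $3Q$. Hence the level-$i$ cell of $z$ is spoiled.

In every case, $z$ is not free.

**Step 2: spoiled cells have small total area.** Let $T$ be a square of side $\ell$. Then $S_\theta^{-1}T$ lies in an $\ell\times2\ell$ rectangle. So the level-$j$ cells $C$ for which $S_\theta(3C)$ meets $T$ have total area at most
$$(\ell+4w_j)(2\ell+4\tau_j).$$
For $\tau_j\le\ell\le w_j$, this is at most $30\delta\ell/\tau_j$. For $T=3Q$ with $\ell(Q)=w_j$, it is at most $70\,\ell(Q)^2$. By Lemma 5 and (4), the areas of the spoiled cells of all levels sum to at most
$$180\,\delta sn+70/K\le250/K.\tag{5}$$

**Step 3: hit cells are rarely dense in a block.** For $1\le t\le L$, let *stage $t$* consist of the levels $(t-1)s<j\le ts$. Let $\beta_t(z)$ be the dyadic rectangle of width $B^{1-t}$ and height $\delta B^t$ that contains $z$. Choose $z$ uniformly in $[0,1)^2$, and independently choose $\theta$ with density $\chi$.

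Fix $t$ and a level $j$ in stage $t-1$, $t$ or $t+1$. Let $R$ be the dyadic rectangle containing $z$ with width and height
$$w=\max(w_j,B^{1-t}),\qquad h=\max(\tau_j,\delta B^t).$$
Then $wh\ge B\delta$ and $h\le B^2\tau_j$.

The level-$j$ cells that meet $\beta_t(z)$ are exactly the $wh/\delta$ cells in $R$, and they all meet it in equal areas. For each such cell,
$$7C\subseteq z+[-4w,4w]\times[-4h,4h].$$
A given point lies in $7C$ for at most $64$ cells $C$ of level $j$. The fraction of $\beta_t(z)$ covered by hit cells of level $j$ is therefore at most
$$\frac{64\,\delta}{wh}\,\Big|G_j\cap S_\theta\big(z+[-4w,4w]\times[-4h,4h]\big)\Big|.$$

Apply Lemma 4 to $G_j$, with $\sigma=B^3\tau_j$ and half-sides $4w$ and $4h$. Its hypotheses hold for large $n$, because
$$n^{-2}\le4h\le4B^2\tau_j\le\frac\sigma{\log n},\qquad\rho=\frac{w_j}{Kn\delta B^3}\le\frac{2Ks}{B^3}\,w_j\le4w\le4.$$
It follows that the covered fraction is at most
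$$1024\,C_1Kn\delta\le\frac{1024\,C_1}{Ks},$$
except with probability at most $C_1/(n\delta B)\le2C_1K^2s/B$.

Fix $K$ so large that $3072\,C_1/K\le1/64$ and $K\ge96000$. Let $H_t$ be the event that the hit cells of stages $t-1,t,t+1$ cover more than $1/64$ of $\beta_t(z)$. Each $t$ involves at most $3s$ levels, so there are at most $3J$ pairs $(t,j)$. Hence
$$\sum_t\Pr[H_t]\le\frac{6C_1K^2Js}{B}=O\Big(\frac{\log\log n}{\log n}\Big).\tag{6}$$

**Step 4: a free point exists.** For $z=(x,y)$, define base-$B$ digits $a_t,b_t$ and an integer $b_*$ by
$$\lfloor xB^L\rfloor=\sum_{t=1}^La_tB^{L-t},\qquad\lfloor y/\delta\rfloor=b_*B^L+\sum_{t=1}^Lb_tB^{t-1}.$$
Given $\theta$ and $b_*$, the pair $(a,b)$ is uniform on $\Omega$.

Let $F_t$ be the event that $z$ lies in a hit or spoiled cell of stage $t$. It depends only on $(a_{\le t},b_{\ge t})$. The blocks of Lemma 3 are precisely the rectangles $\beta_t(z)$.

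If $\beta_t(z)$ is dirty, then either $H_t$ occurs, or the spoiled cells of stages $t-1,t,t+1$ cover more than $1/64$ of it. By (5), (6) and Markov's inequality,
$$\sum_t\Pr[\beta_t(z)\text{ is dirty}]\le o(1)+64\cdot3\cdot\frac{250}K\le o(1)+\frac12<1.$$
The conditional sum is thus below $1$ for some values of $\theta$ and $b_*$. For these values, Lemma 3 gives a free point $z=(x_0,y_0)$.

**Step 5: the quartic.** Define
$$q(x,y)=\big((x-x_0)^2+w_J^2\big)\big((y-\theta x-y_0)^2+\tau_1^2\big)-\delta^2/4.$$
Write $u=|x-x_0|$ and $v=|y-\theta x-y_0|$, and put $U=\max(u,w_J)$ and $V=\max(v,\tau_1)$. Then
$$U^2V^2\le q+\delta^2/4\le4U^2V^2.$$

Suppose that $q(x,y)\le0$. Then $UV\le\delta/2$, so $w_J\le U\le1/4$. Choose $1\le j\le J$ with $w_j/2<U\le w_j$. Then $V<\delta/w_j=\tau_j$, so $(x,y)\in S_\theta\Pi_j(z)$. Hence
$$\{q\le0\}\subseteq\bigcup_{j=1}^JS_\theta\Pi_j(z)\subseteq[-4,4]^2.$$
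By Step 1, $q$ is positive on $P$.

Conversely, $q<0$ whenever $UV<\delta/4$. This holds if $w_J\le u<1/8$ and $v<\delta/(4u)$. Shears preserve area, so
$$\operatorname{area}\{q<0\}\ge4\int_{w_J}^{1/8}\frac{\delta}{4u}\,du=\delta\,(J-3)\ln2\ \ge\ c\,\frac{\log n}{n\log\log n}.\qquad∎$$
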